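# Signal inference with unknown gain: A sharp smoothness threshold for self-calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-calibration (selfcal) infers a signal and the gain of an instrument from their noisy product. We determine when it works in the limit of vanishing white noise, for independent Gaussian priors with known Matérn spectra on an $N$-dimensional torus. Let $\alpha$ and $\beta$ be the smoothness of signal and gain. The global optimum of classical selfcal always diverges. The global optimum of the improved, signal marginalized scheme recovers the modulus of the gain if $\beta>\alpha+N/2$. If $\beta<\alpha+N/2$, it collapses and its signal reconstruction diverges. One calibration uncertainty term in the information propagator restores consistency for all $\beta>\alpha$. The failures are not forced by the data. For all $\alpha,\beta>0$, a non-iterative estimator recovers both fields at a given point, up to at most four alternatives, at rates that we prove optimal. Finally, for $\alpha=\beta$ and a gain without zeros, no fixed point of the improved scheme approaches the truth uniformly.

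## I. INTRODUCTION

### A. Motivation

An instrument with a drifting gain reports the product of two unknown fields. Selfcal schemes try to separate the factors by estimating each in turn. Enßlin et al. [1] identified the classical scheme with maximization of the joint posterior. They proposed *new selfcal*, which integrates out the signal before maximizing over the gain, and they noted the lack of a theory of when selfcal is reliable.

Dorn et al. [2] then asked whether new selfcal can be improved by feeding the calibration uncertainty back into the signal inference. In their numerical example, their renormalized estimator (CURE), new selfcal and posterior sampling were practically tied.

We answer both questions at low noise for the point-like response of Ref. [2], in every dimension and for Matérn priors, apart from one boundary case. The optimum of new selfcal is reliable if the gain is smoother than the signal by more than half the dimension. Below this threshold it collapses, even if the gain is the smoother field. The example of Ref. [2] lies below the threshold.

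Failures of joint maximization go back to Neyman and Scott [3]. In blind deconvolution, Levin et al. [4] showed the benefit of marginalizing over a large image when the kernel is small. Our threshold shows how far this remedy extends when the calibration is itself a field. Recovery results for bilinear problems such as Refs. [5, 6] concern finite dimensional unknowns and random designs.

Reading a local amplitude from high frequencies is a familiar idea in volatility estimation [7, 8] and spatial statistics [9]. For quadratic forms of Brownian motion it appears in Ref. [10]. For $N=1$ and $\alpha=1/2$, our rate for the gain agrees with that of Refs. [7, 8].

Our consistency proof uses an information inequality of the kind developed in Refs. [11, 12]. Variance terms like the one we add to the propagator are known from mean field methods [13].

### B. Structure of the work

Section II introduces the model and the schemes. Section III proves the threshold and states the optimal accuracy. Section IV treats arbitrary fixed points for equally smooth fields. We conclude in Sec. V. The optimal accuracy is proved in Apps. A and B.

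## II. DATA MODEL AND FORMALISM

### A. Basic formalism

All fields are real and live on $(\mathbb R/2\pi\mathbb Z)^N$, with total volume normalized to one. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ product and norm, $\Pi_K$ for the projection onto Fourier modes $|k|\le K$, and $[k]=1+|k|$. The Gaussian measure with mean $\mu$ and covariance $Q$ is $\mathcal G(\mu,Q)$, and $\|f\|_Q^2=\langle f,Q^{-1}f\rangle$.

The signal $s\sim\mathcal G(0,S)$ and the gain $g\sim\mathcal G(1,\Gamma)$ are independent and stationary. Their known power spectra are

$$
S_k=\frac{a}{(\kappa_s^2+|k|^2)^{p/2}},\qquad 
\Gamma_k=\frac{b}{(\kappa_\gamma^2+|k|^2)^{q/2}},\qquad p=2\alpha+N,\quad q=2\beta+N,
$$

with $a,b,\kappa_s,\kappa_\gamma,\alpha,\beta>0$. Both fields are almost surely continuous. The data are

$$
d=u+n^{-1/2}\xi,\qquad u=gs, \tag{1}
$$

where $\xi$ is independent white noise. This is the continuum model of dense sampling, in which $n$ is the number of samples divided by the noise variance. We let $n\to\infty$.

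Probabilities refer to $(s,g,\xi)$, and "whp" means with probability tending to one. Unless stated otherwise, the constants in $c$, $C$, $\lesssim$ and $\asymp$ depend only on $N$ and the spectra.

Comparison with integrals gives, for $t\ge1$,

$$
\sum_k\ln(1+t\Gamma_k)\lesssim t^{N/q},\qquad \sum_k(\Gamma_k^{-1}+t)^{-1}\asymp t^{-2\beta/q}, \tag{2}
$$

and likewise for $S$. The spectrum of $u$ is $S+S*\Gamma\lesssim[k]^{-r}$, where $r=\min(p,q)$.

Up to a term independent of $f$, the negative log-likelihood of a candidate product $f$ is

$$
\mathcal E(f)=\tfrac n2\|f-u\|^2-\sqrt n\,\langle\xi,f-u\rangle .
$$

It is normalized so that $\mathbb E_\xi\, e^{-\mathcal E(f)}=1$.

### B. Self-calibration schemes

*Classical selfcal* minimizes the joint information Hamiltonian of a gain $h$ and a signal $f$,

$$
\mathcal H_{\rm cl}(h,f)=\tfrac12\|h-1\|_\Gamma^2+\tfrac12\|f\|_S^2+\mathcal E(hf).
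$$

Let $\pi=\mathcal G(0,S)$. For $v\ge0$ define $\mathcal H_v(h)=\frac12\|h-1\|_\Gamma^2+\ell_v(h)$, where

$$
\begin{aligned}
\ell_v(h)&=-\ln\int e^{-\mathcal E(hf)-nv\|f\|^2/2}\,\pi(df)\\
&=\min_f\Big\{\mathcal E(hf)+\tfrac12\|f\|_S^2+\tfrac{nv}2\|f\|^2\Big\}
+\tfrac12\ln\det\!\big(1+nS^{1/2}(h^2+v)S^{1/2}\big).
\end{aligned}\tag{3}
$$

The normalized integrand is $\mathcal G(m,D)$, with propagator and Wiener filter

$$
D=\big(S^{-1}+n(h^2+v)\big)^{-1},\qquad m=nD(hd). \tag{4}
$$

Stationary points of $\mathcal H_v$ solve

$$
\Gamma^{-1}(h-1)=n\big[md-h\,(m^2+D_{xx})\big]. \tag{5}
$$

For $v=0$, Eqs. (4) and (5) are the fixed point equations of *new selfcal* [1, 2], without absolute calibration measurements. We call the choice

$$
v=v_n\equiv\sum_k(\Gamma_k^{-1}+n)^{-1}
$$

*renormalized selfcal*. Here $v_n$ is the gain variance that would remain after observing a known unit signal.

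A *global solution*, written $(g^\star,m^\star)$, minimizes the relevant Hamiltonian up to an additive error of at most one. For $\mathcal H_v$, the signal $m^\star$ is given by Eq. (4). A solution is *consistent* if, for every $\epsilon>0$,

$$
\operatorname{vol}\big\{x:\ \big||g^\star(x)|-|g(x)|\big|>\epsilon\big\}\to0\quad\text{in probability}.
$$

Moduli appear because the likelihood is invariant under $(g,s)\to(-g,-s)$.

### C. Free energy bounds

We use three standard facts. The first is the Gibbs inequality for probability measures $\rho$ and $\mu$,

$$
-\ln\int e^{-F}d\mu\le \mathbb E_\rho F+\mathrm{KL}(\rho|\mu), \tag{6}
$$

with equality for $\rho\propto e^{-F}\mu$. Second, for a stationary covariance $Q$ and $\Delta=(Q^{-1}+t)^{-1}$,

$$
\mathrm{KL}\big(\mathcal G(h,\Delta)\,|\,\mathcal G(h_0,Q)\big)+\tfrac t2\operatorname{tr}\Delta
=\tfrac12\|h-h_0\|_Q^2+\tfrac12\sum_k\ln(1+tQ_k). \tag{7}
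$$

Third, a field $\delta\sim\mathcal G(0,\Delta)$ has pointwise variance $\operatorname{tr}\Delta$, so

$$
\mathbb E_\delta\,\mathcal E\big((h+\delta)f\big)=\mathcal E(hf)+\tfrac n2\|f\|^2\operatorname{tr}\Delta. \tag{8}
$$

We apply these with trial measures that depend on the data. This is legitimate because the form $(h,f)\mapsto\langle\xi,hf\rangle$ is almost surely Hilbert–Schmidt in the norms $\|\cdot\|_\Gamma$ and $\|\cdot\|_S$. Indeed, its expected squared Hilbert–Schmidt norm is $\operatorname{tr}\Gamma\operatorname{tr}S$. Its average under each product of Gaussians used below therefore equals its value at the two means.

## III. SELF-CALIBRATION AT LOW NOISE

**Theorem 1.** *In the model (1), global solutions behave as follows.*

*(a) Classical selfcal diverges for all $\alpha,\beta$. Whp,*

$$\|g^\star\|^2+\|m^\star\|^2\ge c\,n^{N/(2\min(\alpha,\beta))}.$$

*(b) If $\beta<\alpha+N/2$, new selfcal collapses. Whp,*

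$$c\,n^{N/(2\beta)}\le\|m^\star\|^2\le\|m^\star\|_\infty^2\le C\,n^{N/(2\beta)}.$$

*There are also random sets $\Omega_n$, whp of volume at least $c$, such that $\int_{\Omega_n}(g^\star)^2\to0$ in probability. In particular, new selfcal is inconsistent.*

*(c) If $\beta>\alpha+N/2$, new selfcal is consistent.*

*(d) Renormalized selfcal is consistent whenever $\beta>\alpha$.*

The threshold has a simple origin. The data resolve about $n^{N/p}$ signal modes, and their variance carries the information on the gain. Inflating the signal by a factor $A$, and shrinking the gain accordingly, costs about $A^2$ in the Hamiltonian. It also lets the gain fit about $(nA^2)^{N/q}$ noise modes. The best net profit is of order $n^{N/(2\beta)}$, which dominates $n^{N/p}$ exactly when $2\beta<p$.

### A. Collapse

*Proof of Theorem 1(b).* Put $R=n^{N/(2\beta)}$. By assumption $2\beta<r$, so $n^{N/r}=o(R)$.

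**Step 1: a trial gain.** For a small constant $\theta$, set

$$
L=(\theta^2n)^{1/(2\beta)},\qquad A^2=\theta L^N,\qquad f\equiv A,\qquad h=\Pi_Ld/A .
$$

With $u_>=(1-\Pi_L)u$,

$$
\mathcal E(hf)=-\tfrac12\|\Pi_L\xi\|^2+\tfrac n2\|u_>\|^2+\sqrt n\langle\xi,u_>\rangle .
$$

Since $nL^{-r}\to0$, we have $n\,\mathbb E\|u_>\|^2=o(L^N)$. Hence $\mathcal E(hf)\le-cL^N$ whp, with $c$ independent of $\theta$.

Similarly, $\mathbb E\|\Pi_Lu\|_\Gamma^2\lesssim L^{q-r+N}=o(L^{q+N}/n)$, while $\|\Pi_L\xi\|_\Gamma^2\lesssim L^{q+N}$ whp. Therefore whp

$$
\|h-1\|_\Gamma^2+\|f\|_S^2\lesssim1+\frac{L^q}{\theta n}+\theta L^N\lesssim\theta L^N .
$$

Moreover $\|h\|\le1$ whp. Hadamard's inequality in the Fourier basis and Eq. (2) give, for any $h$,

$$
\ln\det(1+nS^{1/2}h^2S^{1/2})\le\sum_k\ln(1+n\|h\|^2S_k)\lesssim(1+n\|h\|^2)^{N/p}. \tag{9}
$$

For the trial gain this is $o(R)$. Fixing $\theta$ small, we obtain

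$$
\mathcal H_0(g^\star)\le-cR\quad\text{whp}. \tag{10}
$$

**Step 2: a lower bound for all gains.** By Fernique's theorem, $\pi''\propto e^{c_1\|f\|_\infty^2}\pi$ is normalizable for some $c_1>0$. The integral $Z$ of $e^{-\mathcal E(hf)}$ against $\mathcal G(1,2\Gamma)\otimes\pi''$ has mean one. Thus $\ln Z\le O_P(1)$.

Given $h$, take $m$ and $D$ from Eq. (4). Put $t=n(\|m\|^2+\operatorname{tr}D)$ and $\Delta=((2\Gamma)^{-1}+t)^{-1}$. Apply Eq. (6) with $\rho=\mathcal G(h,\Delta)\otimes\mathcal G(m,D)$. Equations (7) and (8), together with the equality case of Eq. (6) for $\ell_0(h)$, yield

$$
-\ln Z\le\ell_0(h)-c_1\mathbb E_\rho\|f\|_\infty^2+C+\tfrac14\|h-1\|_\Gamma^2+\tfrac12\sum_k\ln(1+2t\Gamma_k).
$$

Since $\operatorname{tr}D\le\operatorname{tr}S$, it follows that, simultaneously for all $h$,

$$
\mathcal H_0(h)\ge\tfrac14\|h-1\|_\Gamma^2+c_1\|m\|_\infty^2-C\big(n+n\|m\|^2\big)^{N/q}-O_P(1). \tag{11}
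$$

**Step 3: comparison.** Note that $(nR)^{N/q}=R$. Equations (10) and (11) force $\|m^\star\|^2\ge cR$ whp. Young's inequality gives

$$C(n\|m\|^2)^{N/q}\le\tfrac{c_1}2\|m\|^2+C'R.$$

Hence, whp, also $\|m^\star\|_\infty^2+\|g^\star-1\|_\Gamma^2\le CR$ and $\mathcal H_0(g^\star)\ge-CR$.

The minimum in Eq. (3) equals $\mathcal E(0)-\frac12(n\|hm\|^2+\|m\|_S^2)$, and $\mathcal E(0)=O_P(n)$. Together with Eq. (9), the preceding bounds give

$$
n\|g^\star m^\star\|^2\le O_P(n)+CR+C(nR)^{N/p}=o_P(nR).
$$

For small $c'$, the set $\Omega_n=\{(m^\star)^2\ge c'R\}$ has volume bounded below, by the two bounds on $m^\star$. On this set, $\int_{\Omega_n}(g^\star)^2\le\|g^\star m^\star\|^2/(c'R)\to0$ in probability. Since $g\ne0$ almost everywhere, consistency fails. ∎

*Proof of Theorem 1(a).* Let $\nu=\min(\alpha,\beta)$, so that $2\nu<r$. Use the trial pair of Step 1, with the roles of the two fields exchanged if $\alpha<\beta$. It gives $\inf\mathcal H_{\rm cl}\le-c\,n^{N/(2\nu)}$ whp.

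For arbitrary $(h,f)$, put $t=n(\|h\|^2+\|f\|^2+\operatorname{tr}S)$. Apply Eqs. (6)–(8) with the original priors and

$$
\rho=\mathcal G\big(h,(\Gamma^{-1}+t)^{-1}\big)\otimes\mathcal G\big(f,(S^{-1}+t)^{-1}\big).
$$

This gives $\mathcal H_{\rm cl}(h,f)\ge-Ct^{N/r}-O_P(1)$, uniformly in $(h,f)$. A global solution therefore has $t\gtrsim n^{r/(2\nu)}=n^{1+N/(2\nu)}$ whp. ∎

### B. Consistency

We first show that gains of different modulus produce very different data. The optimizer could be very irregular, so the statement must not require any smoothness.

Let $S'\ge S$ be a stationary trace class covariance. Let $P_h$ be the law of $hf+n^{-1/2}\xi$ for $f\sim\mathcal G(0,S')$, and define

$$B(h,h')=-\ln\int\sqrt{dP_h\,dP_{h'}}\ \ge 0.$$

**Lemma.** *Let $h,h'$ be bounded and measurable, let $\eta>0$, and let $0\le t\le1/\eta$. Suppose that $h^2\ge t+\eta$ and $h'^2\le t$ on a set $\Omega$ of volume at least $\eta$. Then $B(h,h')\ge c_\eta\,n^{N/p}$ for $n\ge1$, where $c_\eta>0$.*

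*Proof.* Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $n1_\Omega S'1_\Omega$. With $K=n^{1/p}$ we have $nS'\ge c\Pi_K$. Let $J\asymp n^{N/p}$ be the rank of $\Pi_K$.

The operator $1_\Omega\Pi_K1_\Omega$ has rank at most $J$, norm at most one, and trace at least $\eta J$. At least $\eta J/2$ of its eigenvalues are therefore at least $\eta/2$. So at least $\eta J/2$ of the $\lambda_i$ are at least $c\eta/2$.

Restricting the data to $\Omega$ can only decrease $B$. After multiplication by $n$, the restricted covariance is $A=1+n1_\Omega hS'h1_\Omega$, and $A'$ is defined likewise. The nonzero eigenvalues of $A-1$ are those of $nS'^{1/2}h^21_\Omega S'^{1/2}$, which is monotone in $h^2$. The decreasingly ordered eigenvalues of $A$ and $A'$ thus satisfy

$$
a_i\ge1+(t+\eta)\lambda_i,\qquad a_i'\le1+t\lambda_i .
$$

Fiedler's inequality [14] states that $\det(A+A')\ge\prod_i(a_i+a_i')$ for positive matrices with equally ordered eigenvalues. Apply it to finite dimensional compressions and pass to the limit. This gives

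$$
B\ge\tfrac12\ln\frac{\det\frac12(A+A')}{\sqrt{\det A\det A'}}\ge\tfrac12\sum_i\ln\frac{a_i+a_i'}{2\sqrt{a_ia_i'}} .
$$

Every term is nonnegative. For the $\eta J/2$ indices found above, $a_i/a_i'\ge1+c_\eta'$ with $c'_\eta>0$. ∎

*Proof of Theorem 1(c) and (d).* Put $w=v+1/n$. We prove that global solutions for $\mathcal H_v$ are consistent whenever $\beta>\alpha$ and

$$
n^{-2\beta/p}\ll w\ll n^{-2\alpha/p}. \tag{12}
$$

For $v=0$ this holds if $2\beta>p$. For $v=v_n\asymp n^{-2\beta/q}$ it holds for all $\beta>\alpha$.

**Step 1: an information inequality.** Let $c_0=1/(2S_0)$ and $\pi'\propto e^{c_0\|f\|^2/2}\pi$. Then $\pi'=\mathcal G(0,S')$ with $S\le S'\le2S$, and $d\pi/d\pi'$ is bounded. Put

$$\ell'(h)=-\ln\int e^{-\mathcal E(hf)}\pi'(df).$$

If $s$ were drawn from $\pi'$, the variable

$$
Z'=\int\exp\Big(B(h,g)-\tfrac12\big[\ell'(h)-\ell'(g)\big]\Big)\,\mathcal G(1,2\Gamma)(dh)
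$$

would have mean one, by the definition of $B$. Under the true law its mean is therefore bounded, and $\ln Z'\le O_P(1)$.

**Step 2: smearing the solution.** Take $\rho=\mathcal G(g^\star,\Delta)$, with $\Delta=((2\Gamma)^{-1}+t)^{-1}$ and $t=Cw^{-q/(2\beta)}$. By Eq. (2), we can choose $C$ so that

$$n\operatorname{tr}\Delta\le nv+c_0 .$$

Bound each $\ell'(h)$ by Eq. (6), always using the trial measure $\mathcal G(m,D)$ that belongs to $g^\star$. With $M=\|m\|^2+\operatorname{tr}D$, Eq. (8) gives

$$
\mathbb E_\rho\ell'\le\ell_v(g^\star)+\tfrac M2\,(n\operatorname{tr}\Delta-nv-c_0)+C\le\ell_v(g^\star)+C .
$$

The size of the reconstructed signal has dropped out. Applying Eqs. (6) and (7) to $Z'$ now yields

$$
\mathbb E_{h\sim\rho}B(h,g)\le\tfrac12\big[\mathcal H_v(g^\star)-\ell'(g)\big]+Cw^{-N/(2\beta)}+O_P(1). \tag{13}
$$

**Step 3: a competitor.** Let $g_L=\Pi_Lg$ with $L=n^{1/q}$. Then $\|g_L-1\|_\Gamma^2=O_P(n^{N/q})$. Using the conditional law of $s$ given $(d,g)$ as trial measure, we find

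$$
\ell_v(g_L)-\ell_0(g)\le\mathbb E\Big[\mathcal E(g_Ls)-\mathcal E(gs)+\tfrac{nv}2\|s\|^2\,\Big|\,d,g\Big].
$$

The right side has mean absolute value $\lesssim1+nL^{-2\beta}+nv\lesssim n^{N/q}+nv$. Also $\ell_0(g)-\ell'(g)\le O_P(1)$, because its exponential is a likelihood ratio with mean one.

Since $\mathcal H_v(g^\star)\le\mathcal H_v(g_L)+1$, Eqs. (12) and (13) imply

$$
\mathbb E_{h\sim\rho}B(h,g)=O_P\big(w^{-N/(2\beta)}+n^{N/q}+nw\big)=o_P(n^{N/p}). \tag{14}
$$

**Step 4: conclusion.** Fix $\epsilon\in(0,1)$. Suppose that $\|g\|_\infty\le1/\epsilon$ and that $\big||g^\star|-|g|\big|>3\epsilon$ on a volume greater than $3\epsilon$.

As $\operatorname{tr}\Delta\to0$, for large $n$ a sample $h\sim\rho$ has, with probability at least $1/2$, $|h^2-g^2|>4\epsilon^2$ on a volume greater than $2\epsilon$. Partition that set by the sign of $h^2-g^2$ and by the value of $\lfloor g^2/\epsilon^2\rfloor$. One part satisfies the Lemma with $\eta=\epsilon^5/2$, for either $(h,g)$ or $(g,h)$.

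It follows that $\mathbb E_\rho B\ge\frac12c_\eta n^{N/p}$. By Eq. (14), this event has vanishing probability. Letting $\epsilon$ decrease to zero completes the proof. ∎

### C. A non-iterative estimator and the optimal accuracy

The failures in Theorem 1 can be avoided for every pair of spectra. We state the result for $\alpha\le\beta$. For $\alpha>\beta$ it holds with the two fields exchanged. Put

$$
K=n^{1/p},\qquad L=K^{N/q},\qquad \varepsilon_n=L^{-\beta}=n^{-\frac{\beta N}{(2\alpha+N)(2\beta+N)}} .
$$

Fix an integer $J>\beta$. Distinct powers are linearly independent, so there is a function $\omega\in C_c^\infty(4,5)$ with

$$
\int_{\mathbb R^N}\omega(|k|)\,|k|^{-e}\,dk=\mathbf 1_{e=p}\qquad\text{for } e\in\{p+i,\ q+i:\ i=0,\dots,J-1\}. \tag{15}
$$

Let $W$ be the Fourier multiplier $W_k=a^{-1}K^{p-N}\omega(|k|/K)$, and let $\Pi_{\rm b}$ project onto the band $3K\le|k|\le6K$. Define

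$$
\hat u=\Pi_Kd,\qquad \hat V=\Pi_L\big[(Wd)(\Pi_{\rm b}d)\big]-\frac1n\sum_kW_k . \tag{16}
$$

These estimate $u$ and $V=g^2+\lambda s^2$, where $\lambda=(b/a)\mathbf 1_{\alpha=\beta}$.

If $\alpha<\beta$, set $\hat g=\pm|\hat V|^{1/2}$ and $\hat s=\hat u/\hat g$. If $\alpha=\beta$, solve

$$
\hat g+\sqrt\lambda\,\hat s=\pm|\hat V+2\sqrt\lambda\,\hat u|^{1/2},\qquad 
\hat g-\sqrt\lambda\,\hat s=\pm|\hat V-2\sqrt\lambda\,\hat u|^{1/2}.
$$

This gives two or four candidates at each point.

**Theorem 2.** *Let $\alpha\le\beta$ and fix a point $x$. One of the candidates satisfies*

$$
\hat g(x)-g(x)=O_P(\varepsilon_n),\qquad \hat s(x)-s(x)=O_P(\varepsilon_n+n^{-\alpha/p}).
$$

*Both rates are optimal. For arbitrary estimators $\tilde g_n,\tilde s_n$ and any $\zeta_n\to0$,*

$$
\mathbb P\big(|\tilde g_n-g(x)|\le\zeta_n\varepsilon_n\big)\to0,\qquad
\mathbb P\big(|\tilde s_n-s(x)|\le\zeta_n(\varepsilon_n+n^{-\alpha/p})\big)\to0 .
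$$

The lower bounds extend to finite lists of candidates by a union bound. A posterior sample has the same joint law with the data as the truth, so the exact posterior concentrates near the candidates at the same rates.

With known gain, the optimal signal rate is $n^{-\alpha/p}$ (App. B). Apart from the discrete ambiguity, ignorance of the gain therefore costs nothing in rate precisely when

$$
\frac1\alpha-\frac1\beta\ge\frac2N .
$$

## IV. EXAMPLE: EQUALLY SMOOTH FIELDS

### A. Setup & results

The example of Ref. [2] has $N=1$ and $\alpha=\beta=3/2$. Theorem 1 rules out the global solution of new selfcal there, but an iteration might still find a good local one. The next theorem excludes this.

**Theorem 3.** *Let $\alpha=\beta$, $v=0$ and $\zeta_n\to0$. The probability that $g$ has no zero and that Eqs. (4) and (5) have a solution $h,m\in H^{p/2}$ with*

$$\|h-g\|_\infty+\|m-s\|_\infty\le\zeta_n$$

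*tends to zero.*

*Proof.* Put $K=n^{1/p}$. Both prior norms are equivalent to the norm of the Sobolev space $H=H^{p/2}$. We use the Moser estimates [15, Sec. 2.8]

$$
\|ff'\|_H\lesssim\|f\|_\infty\|f'\|_H+\|f'\|_\infty\|f\|_H,\qquad \|1/h\|_H\lesssim1+\|h\|_H .
$$

The second constant depends on upper and lower bounds for $|h|$.

With the residual $\varrho=n(d-hm)$, the fixed point equations read

$$
\langle m,f\rangle_S=\langle\varrho,hf\rangle,\qquad 
\langle h-1,f\rangle_\Gamma=\langle\varrho,mf\rangle-n\!\int\! hD_{xx}f . \tag{17}
$$

Testing with $m$ and $h$, respectively, gives

$$
\|m\|_S^2-\langle h-1,h\rangle_\Gamma=\tau(h)\equiv n\!\int\! h^2D_{xx}. \tag{18}
$$

Here $\tau(h)=\sum_i\lambda_i/(1+\lambda_i)$, summed over the eigenvalues of $nS^{1/2}h^2S^{1/2}$. Thus $\tau(h)\lesssim K^N$ for bounded $h$. We show that Eq. (18) fails near the truth.

**Step 1: a linear comparison model.** Write $g=g_0+g_+$ and $s=s_0+s_+$ with independent Gaussian parts. The centered fields $g_+,s_+$ have spectra $\Gamma_+,S_+$, obtained by dividing $\Gamma,S$ by $J$ on the modes $|k|\le J$. Then $g_0$ and $s_0$ are trigonometric polynomials, and $\mathbb E(\|g_+\|_\infty+\|s_+\|_\infty)\to0$ as $J\to\infty$.

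We choose $M$ large, then $\eta$ small, then $J$ large, and finally let $n\to\infty$. Constants may depend on $M$, but depend on $J$ only where marked. Discarding an arbitrarily small probability from the event that $g$ has no zero, we may assume

$$
M^{-1}\le|g_0|\le M,\qquad M^{-1}\le\|s_0\|\le\|s_0\|_\infty\le M .
$$

Given $(g_0,s_0)$, the auxiliary data $d_0=g_0s_++s_0g_++n^{-1/2}\xi$ are Gaussian with covariance

$$\Sigma=A_s+A_g+1/n,\qquad A_s=g_0S_+g_0,\qquad A_g=s_0\Gamma_+s_0 .$$

Let $\bar x,\bar y$ be the conditional means of $g_+,s_+$ given $(d_0,g_0,s_0)$. With $\bar\varrho=n(d_0-g_0\bar y-s_0\bar x)$, they satisfy

$$
\langle\bar y,f\rangle_{S_+}=\langle\bar\varrho,g_0f\rangle,\qquad\langle\bar x,f\rangle_{\Gamma_+}=\langle\bar\varrho,s_0f\rangle. \tag{19}
$$

The quantities $\|\bar y\|_{S_+}^2$ and $\|\bar x\|_{\Gamma_+}^2$ have conditional means $\operatorname{tr}A_s\Sigma^{-1}$ and $\operatorname{tr}A_g\Sigma^{-1}$. Both means are $O(K^N)$, and the variances are at most twice the means.

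Operator monotonicity gives $\operatorname{tr}A_s\Sigma^{-1}\le\tau(g_0)$. For $\Pi=\Pi_{2K}-\Pi_K$ we have $\Pi\Sigma\Pi\le C/n$. Hence $\Sigma^{-1}\ge cn\Pi$, and

$$\operatorname{tr}A_g\Sigma^{-1}\ge cn\operatorname{tr}\Pi A_g\Pi\ge cK^N .$$

Consequently, whp,

$$
\|\bar y\|_{S_+}^2-\|\bar x\|_{\Gamma_+}^2\le\tau(g_0)-cK^N,\qquad\|\bar x\|_H^2+\|\bar y\|_H^2\lesssim K^N. \tag{20}
$$

By Jensen's and Markov's inequalities, we may also assume that $g_+$, $s_+$, $\Pi_Kg_+$, $\Pi_Ks_+$, $\bar x$ and $\bar y$ are bounded by $\eta$. Split $g_+s_+=z_1+z_2$, with $z_1=(\Pi_Kg_+)(\Pi_Ks_+)$. Whp,

$$\|\Pi_Kg_+\|_H^2+n\|(1-\Pi_K)g_+\|^2\lesssim K^N,$$

and likewise for $s_+$. Therefore $\|z_1\|_H+\sqrt n\|z_2\|\lesssim\eta K^{N/2}$.

**Step 2: a nearby fixed point is close to the linear solution.** Suppose that $h=g_0+x$ and $m=s_0+y$ solve Eq. (17), with $\|x\|_\infty,\|y\|_\infty\le2\eta$. Put $e^2=K^N+\|x\|_H^2+\|y\|_H^2$.

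If $\|f\|_\infty\lesssim\eta$ and $\|f\|_H\lesssim\eta e$, the Moser estimates give, for large $n$,

$$
|\langle\varrho,f\rangle|=|\langle m,f/h\rangle_S|\lesssim\eta e^2,\qquad
|\langle\bar\varrho,f\rangle|=|\langle\bar y,f/g_0\rangle_{S_+}|\lesssim\eta e^2. \tag{21}
$$

Let $x'=x-\bar x$ and $y'=y-\bar y$. Equation (21) applies to $xy'$, $yx'$, $xy$ and $z_1$.

Subtract Eq. (19) from Eq. (17), testing with $y'$ and $x'$. The modes $|k|\le J$ contribute $O_J(1)$ to the left sides. The $D_{xx}$ term is at most $\|x'/h\|_\infty\tau(h)$ in modulus. We get

$$
\|y'\|_S^2+\|x'\|_\Gamma^2=\langle\varrho-\bar\varrho,\ g_0y'+s_0x'\rangle+O(\eta e^2).
$$

By the definitions of the residuals,

$$g_0y'+s_0x'=-(\varrho-\bar\varrho)/n+z_2+(z_1-xy).$$

Completing the square and using Eq. (21), we obtain

$$\|y'\|_S^2+\|x'\|_\Gamma^2\le \tfrac n4\|z_2\|^2+O(\eta e^2)=O(\eta e^2).$$

For small $\eta$, this and Eq. (20) imply $e^2\lesssim K^N$.

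**Step 3: contradiction.** By Step 2 and Eq. (20), the left side of Eq. (18) is at most $\tau(g_0)-cK^N+C\sqrt\eta\,K^N$. On the other hand, $g_0^2\le(1+C\eta)h^2$ implies $\tau(g_0)\le(1+C\eta)\tau(h)$. For small $\eta$ this contradicts Eq. (18). ∎

### B. Discussion

Equation (18) explains the failure. At a fixed point, the prior energy of the signal must exceed that of the gain by $\tau$, the number of resolved signal modes. Near the truth, the signal energy is at most about $\tau$. An equally rough gain takes a fixed share of the fine structure in the data, so the balance cannot hold.

Finitely many absolute calibration measurements at a fixed noise level, as used in Ref. [2], do not change our conclusions on new selfcal. They add a nonnegative term to $\mathcal H_0$ that is $O_P(1)$ at our trial gains. Near the truth, they add only bounded terms to Eq. (17).

Our statements are asymptotic and do not conflict with the numerical tie in Ref. [2]. That experiment uses at most 80 samples, and its two spectra have the high frequency ratio $b/a\approx7\times10^{-4}$. The gain thus supplies very little of the fine structure there.

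## V. CONCLUDING REMARKS

For a point-like response, Matérn priors and vanishing white noise, the degeneracy between signal and gain at a given point reduces to at most four alternatives. Whether selfcal finds one of them depends on how it treats uncertainty. The classical optimum always diverges. Accounting for the signal uncertainty gives a consistent gain modulus when $\beta>\alpha+N/2$, and fails when $\beta<\alpha+N/2$. Including the calibration uncertainty in the signal inference, which was the aim of Ref. [2], extends the guarantee to all $\beta>\alpha$.

We have not decided the boundary case $\beta=\alpha+N/2$, nor the behavior of local solutions for $\alpha\ne\beta$. We make no claim about the convergence of selfcal iterations or about the CURE flow equations themselves.

## APPENDIX A: UPPER BOUNDS IN THEOREM 2

In both appendices, a constant prior mean in either field is harmless. This justifies exchanging the fields when $\alpha>\beta$.

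In this appendix, $O(\cdot)$ bounds the root mean square of a field at a point. All fields are stationary, so Fourier projections do not increase this quantity.

The spectrum of $u$ gives $\hat u-u=O(K^{-\alpha})$. It remains to show

$$
\hat V-V=O(\varepsilon_n). \tag{A1}
$$

The upper bounds then follow. Indeed, $g(x)$ and $g(x)\pm\sqrt\lambda\,s(x)$ are almost surely nonzero, so the formulas for the candidates are locally Lipschitz. For $\alpha=\beta$ we also use $K^{-\alpha}\le\varepsilon_n$.

Put $g_-=\Pi_Kg$ and $g_+=g-g_-$, and split $s$ in the same way. On the band of $\Pi_{\rm b}$,

$$
d=y+z,\qquad y=g_-s_++s_-g_++n^{-1/2}\xi,\qquad z=g_+s_+ .
$$

*Terms containing $z$.* We have $\Pi_{\rm b}y=O(K^{-\alpha})$, $z=O(K^{-\alpha-\beta})$ and $|W_k|\lesssim K^{2\alpha}$. The filtered fields are Gaussian polynomials of degree at most two, so their $L^4$ and $L^2$ norms are comparable. By Hölder's inequality, all terms of Eq. (16) that contain $z$ are $O(K^{-\beta})$. We may therefore replace $d$ by $y$.

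*Variance.* Given $(g_-,s_-)$, the field $y$ is centered Gaussian. Its covariance is at most $C(1+\|g_-\|_\infty^2+\|s_-\|_\infty^2)/n$. By Jensen's inequality, these suprema have moments bounded uniformly in $K$.

The quadratic form defining $\hat V(x)$ has squared Hilbert–Schmidt norm $\lesssim L^N\sum_kW_k^2\lesssim n^2L^N/K^N$. Its expected conditional variance is thus $\lesssim L^N/K^N=\varepsilon_n^2$.

*Mean.* The conditional mean of $\hat V$ is

$$
\Pi_L\big[g_-\,(M^Sg_-)+s_-\,(M^\Gamma s_-)\big],
$$

with Fourier multipliers $M^S_j=\sum_kW_kS_{k-j}$ and $M^\Gamma_j=\sum_kW_k\Gamma_{k-j}$ for $|j|\le K$.

Poisson summation replaces these sums by integrals, with an error smaller than any power of $1/K$. Expand $(\kappa^2+|k-j|^2)^{-p/2}$ in $(j,\kappa)$ to degree $J-1$. The term of degree $i$ is homogeneous of degree $-p-i$ in $k$. The same holds with $q$ in place of $p$. Equation (15) therefore gives

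$$
|M^S_j-1|\lesssim([j]/K)^J,\qquad|M^\Gamma_j-\lambda|\lesssim K^{p-q}([j]/K)^J .
$$

Since $J>\beta\ge\alpha$, both $(M^S-1)g_-$ and $(M^\Gamma-\lambda)s_-$ are $O(K^{-\beta})$. So are $g_+$ and $\lambda s_+$. The conditional mean is hence $\Pi_LV+O(K^{-\beta})$.

Finally, $V$ has spectrum $\lesssim[k]^{-q}$, so $V-\Pi_LV=O(L^{-\beta})$. This proves Eq. (A1). ∎

## APPENDIX B: LOWER BOUNDS IN THEOREM 2

Take $x=0$. Let $\psi$ be a smooth bump supported in the unit ball, with $\psi(0)=1$, and put $\varphi=\varepsilon_n\psi(L\,\cdot)$. Then

$$\|\varphi\|_S\lesssim\|\varphi\|_\Gamma\lesssim1,\qquad \|\varphi\|^2\lesssim K^{-N}.$$

We show that the change $g\to g+\theta\varphi$ is nearly undetectable for small $\theta>0$.

Fix $\eta>0$. Let $\Phi$ be smooth and bounded, with bounded derivatives of all orders, and with $\Phi(t)=1/t$ for $|t|\ge\eta$. Put $U=\Phi(g)s$. Constants may now depend on $\eta$.

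*The spectrum of $U$.* By the Hermite expansion, $\Phi(g)$ has spectrum $\sum_ic_i^2(\Gamma/\operatorname{tr}\Gamma)^{*i}$, where $c_i$ decays faster than any power of $i$. The $i$-fold convolution has mass $\lesssim i^{1+2\beta}M^{-2\beta}$ outside radius $M$.

Convolving with the spectrum of $s$, we see that the spectrum $\mathcal U$ of $U$ has mass $\lesssim M^{-2\alpha}$ outside radius $M$. For $\mu_k=\min([k]^p,n)$, a dyadic sum then gives $\sum_k\mu_k\mathcal U_k\lesssim K^N$. Stationarity and the bound $\mu_k\lesssim\mu_j+\mu_{k-j}$ yield

$$
\mathbb E\sum_k\mu_k|(\varphi U)_k|^2=\sum_{j,k}\mu_k|\varphi_j|^2\,\mathcal U_{k-j}\lesssim\|\varphi\|_S^2+K^N\|\varphi\|^2\lesssim1. \tag{B1}
$$

*Hiding the change.* Suppose that $|g|\ge\eta$ on the support of $\varphi$. Then

$$
(g+\theta\varphi)s=g\big[s+\theta\Pi_K(\varphi U)\big]+\theta g\,(1-\Pi_K)(\varphi U).
$$

Condition on $g$. Dropping the last term changes the law of the data, in total variation, by at most

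$$\theta\sqrt n\,\|g\|_\infty\,\mathbb E_s\|(1-\Pi_K)(\varphi U)\|.$$

For a standard Gaussian vector $z$, the laws of $z$ and $z+Az+a_0$ differ by at most $C(\|A\|_{\rm HS}^2+|a_0|^2)^{1/2}$, by Pinsker's inequality. Applied to the whitened signal, this shows that the law of the square bracket differs from that of $s$ by at most

$$C\theta\big(\mathbb E_s\|\Pi_K(\varphi U)\|_S^2\big)^{1/2}.$$

By Eq. (B1), both bounds have average $\lesssim\theta$ over $g$. Shifting the prior of $g$ costs at most $\theta\|\varphi\|_\Gamma$ in total variation. The joint laws of $(g+\theta\varphi,d)$ and $(g,d)$ therefore differ by at most

$$
C_\eta\theta+\mathbb P(|g(0)|\le\eta)+o(1). \tag{B2}
$$

*The gain.* Let $E_\theta$ be the event $|\tilde g_n-g(0)-\theta\varepsilon_n|\le\zeta_n\varepsilon_n$. Its probability differs from that of $E_0$ by at most (B2). For $\theta=i\theta_0/I$ with $i=1,\dots,I$, these events are disjoint for large $n$. Hence

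$$
\limsup_n\mathbb P(E_0)\le1/I+C_\eta\theta_0+\mathbb P(|g(0)|\le\eta).
$$

Let $I\to\infty$, then $\theta_0\to0$, then $\eta\to0$. This proves the bound for the gain.

*The signal.* Shifting $s$ by $\theta K^{-\alpha}\psi(K\,\cdot)$ changes its prior by $O(\theta)$ in total variation. It changes the conditional law of the data by $O(\theta\|g\|_\infty)$. The same argument with disjoint events excludes accuracy $o(K^{-\alpha})$, even if $g$ is known. In that case $\hat u/g$ attains $K^{-\alpha}=n^{-\alpha/p}$.

Both rates are powers of $n$, so the only remaining case is $K^{-\alpha}=o(\varepsilon_n)$. Suppose that $\tilde s_n$ had accuracy $o(\varepsilon_n)$ with probability not tending to zero. Then $\hat u(0)/\tilde s_n$ would estimate $g(0)$ to accuracy $o(\varepsilon_n)$ with probability not tending to zero, which we have just excluded. ∎

## REFERENCES

[1] T. A. Enßlin, H. Junklewitz, L. Winderling, M. Greiner, and M. Selig, *Improving self-calibration*, arXiv:1312.1349.

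[2] S. Dorn, T. A. Enßlin, M. Greiner, M. Selig, and V. Boehm, *Signal inference with unknown response: Calibration-uncertainty renormalized estimator*, arXiv:1410.6289.

[3] J. Neyman and E. L. Scott, Econometrica **16**, 1 (1948).

[4] A. Levin, Y. Weiss, F. Durand, and W. T. Freeman, *Understanding and evaluating blind deconvolution algorithms*, Proc. IEEE CVPR (2009).

[5] A. Ahmed, B. Recht, and J. Romberg, IEEE Trans. Inf. Theory **60**, 1711 (2014).

[6] C. Schülke, F. Caltagirone, and L. Zdeborová, *Blind sensor calibration using approximate message passing*, arXiv:1406.5903.

[7] A. Munk and J. Schmidt-Hieber, Electron. J. Stat. **4**, 781 (2010).

[8] M. Reiß, Ann. Statist. **39**, 772 (2011).

[9] E. Anderes, Ann. Statist. **38**, 870 (2010).

[10] M. Yor, in *Séminaire de Probabilités XIII*, Lecture Notes in Math. **721** (Springer, 1979), p. 427.

[11] A. R. Barron and T. M. Cover, IEEE Trans. Inf. Theory **37**, 1034 (1991).

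[12] T. Zhang, Ann. Statist. **34**, 2180 (2006).

[13] J. Miskin and D. J. C. MacKay, in *Advances in Independent Component Analysis* (Springer, 2000).

[14] M. Fiedler, Proc. Amer. Math. Soc. **30**, 27 (1971).

[15] H. Bahouri, J.-Y. Chemin, and R. Danchin, *Fourier Analysis and Nonlinear Partial Differential Equations* (Springer, 2011).
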